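# Few-Shot Fine-Tuning of Diffusion Models Has a Computational Threshold at the Early Stopping Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot diffusion models adapt a pre-trained model by freezing its latent score and fine-tuning its encoder and decoder. A global minimizer of the fine-tuning objective is known to need few target samples. However, the objective is non-convex, and convergence guarantees have been limited to special latent distributions. In this work, we determine what polynomial-time fine-tuning can achieve for log-concave latent distributions with a Lipschitz score.

Let $d$ be the latent dimension, $\delta$ the early stopping time, and $\theta$ the operator-norm distance between the source and target decoders. From the optimization perspective, we prove that the objective is star-convex, up to an inverse-polynomial error, within distance $\delta/\mathrm{polylog}(d)$ of the target. In this regime, stochastic gradient descent reaches any inverse-polynomial score error. For larger $\theta$, it reduces the error from $O(\theta^2d)$ to $\widetilde O(\theta^3d)$. From the hardness perspective, we prove that both the radius and the remaining error are optimal up to logarithmic factors. If learning parity with noise is subexponentially hard and $\theta\ge\max\{\delta,1/d\}\,\mathrm{polylog}(d)$, no polynomial-time algorithm achieves error $\theta^3d/\mathrm{polylog}(d)$, even for a known, strongly log-concave latent distribution.

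## 1 Introduction

A diffusion model can be customized with a small dataset by retraining a few of its parameters. Yang et al. (2024) give a statistical explanation. In their model, the source and target data are $A_sZ$ and $A_{ta}Z$ for a shared latent variable $Z\in\mathbb R^d$, and fine-tuning changes only the linear encoder and decoder. They show that the target sample size enters the error of the global minimizer as $n_{ta}^{-1/2}$, instead of $n_{ta}^{-2/d}$.

This explanation is incomplete unless the minimizer can be found. Yang et al. (2024) find it for an isotropic Gaussian latent distribution, and they ask whether gradient descent converges for log-concave ones. The general case has a difficulty that their special case lacks. An isotropic Gaussian is rotation invariant, so only the column space of $A_{ta}$ matters. In general, one must also align the latent distribution with the data inside that space, which is a non-convex problem over the orthogonal group.

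Pre-training provides a starting point, since $A_s$ may be close to $A_{ta}$. However, rotating every coordinate by an angle $\theta$ can create a KL divergence of order $\theta^2d$. In high dimension, even a small angle is therefore not a small perturbation. This leads to the following question:

*How far can the target be from the pre-trained model before efficient fine-tuning becomes impossible?*

We show that, up to logarithmic factors, the answer is the early stopping time $\delta$. Our results are as follows, where $\widetilde O$ hides logarithms and the regularity constants of the latent distribution.

- **Landscape.** For every centered log-concave latent distribution with a Lipschitz score, the few-shot objective is almost convex along every geodesic that leaves the target and rotates by at most $\delta/\mathrm{polylog}(d)$ (Theorem 4.1). No independence, eigenvalue gap or identifiability condition is needed.
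- **Algorithm.** One pass of projected stochastic gradient descent (SGD) has score error
$$\widetilde O\big(\theta^3d\,e^{-\delta/\widetilde O(\theta)}+\theta d^{3/2}n_{ta}^{-1/2}+n_{ta}^{-1}\big)$$
(Theorem 4.2). Without any smoothness assumption, it converges whenever $\theta\le\delta^3/\mathrm{polylog}$ (Corollary 4.3).
- **Hardness.** When $\theta$ exceeds $\delta$ and $1/d$ by a polylogarithmic factor, achieving error $\theta^3d/\mathrm{polylog}(d)$ is as hard as learning parity with noise (Theorem 5.1). This holds for arbitrary score networks, including fully fine-tuned ones.

## 2 Related Work

**The approximation error of few-shot models.** Chen et al. (2023) analyze score estimation for data on a linear subspace, and Yang et al. (2024) add the fine-tuning phase. Yu & Yu (2026) study latent reuse under subspace misalignment. Yang & Madrid Padilla (2026) give transfer rates for related groups. These works concern approximation and estimation, whereas our question is computational.

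**The optimization of few-shot models.** Besides the Gaussian closed form of Yang et al. (2024), the closest work is Yang et al. (2026a), which proves a convergence guarantee for the few-shot phase from a good pre-trained model. Yang et al. (2026b) prove local convergence for separated latent Gaussian mixtures with a fixed encoder. To our knowledge, earlier guarantees use a closed-form Gaussian or Gaussian-mixture score. Outside diffusion models, Kubal et al. (2024) estimate rotated log-concave densities with independent components.

**The hardness of score estimation.** Kearns et al. (1994) use noisy parities to prove hardness of distribution learning. Song (2024) and Chewi et al. (2025) prove hardness of score estimation from the continuous LWE problem of Bruna et al. (2021). We borrow their idea of turning a score estimate into a test of Gaussianity. Our instances must also be log-concave and lie within a small angle of a known distribution, and these constraints determine the threshold.

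**Tools.** The upper bound uses the semigroup representation of Helffer & Sjöstrand (1994), the Hessian of relative entropy from Otto & Villani (2000), and a monotonicity theorem of Klartag & Putterman (2021). Writing an incompressible field through a skew-symmetric stream matrix is standard in homogenization (Fannjiang & Papanicolaou, 1996). The SGD recursion follows Zhang & Sra (2016). The lower bound uses shifts of the inner-product function, which are familiar from hidden shift problems (Rötteler, 2010).

## 3 The Setting of Few-shot Fine-tuning

### 3.1 The Forward Process and the Data

The forward process is $\mathrm dX_t=-\frac12X_t\mathrm dt+\mathrm dW_t$. Thus $X_t$ has the law of $m_tX_0+\sigma_t\xi$, where $m_t=e^{-t/2}$, $\sigma_t^2=1-e^{-t}$ and $\xi$ is standard Gaussian. We fix $d\ge2$ and an early stopping time $\delta\in(0,1]$.

**Assumption 3.1.** The source and target data are $A_sZ$ and $A_{ta}Z$ with $Z\sim q$. The matrices $A_s,A_{ta}\in\mathbb R^{D\times d}$ have orthonormal columns, and $\|A_{ta}-A_s\|_{op}\le\theta\le1/2$.

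**Assumption 3.2.** The latent density $q=e^{-\Phi_0}$ has mean zero, $\Phi_0$ is $C^2$, and $0\preceq\nabla^2\Phi_0\preceq\beta I$ with $\beta\ge1$.

Let $P\ge1$ bound the Poincaré constant of $q$, so that $\mathrm{Var}_q(F)\le P\,\mathbb E_q|\nabla F|^2$, and put $\kappa=\beta P$. This is not an additional restriction. If $q$ is log-concave and $\mathrm{Cov}(q)\preceq I$, one can take $P=C\log d$ (Klartag, 2023).

Let $q_t=e^{-\Phi_t}$ be the law of the noised latent variable $Z_t$. The pre-trained model supplies $A_s$ and the latent scores $-\nabla\Phi_t$. Remark 4.4 allows pre-training error.

### 3.2 The Few-shot Objective Function

For $V\in\mathbb R^{D\times d}$ with orthonormal columns, the fine-tuned score is
$$\mathbf s_V(x,t)=-V\nabla\Phi_t(V^\top x)-\sigma_t^{-2}(I_D-VV^\top)x .$$
With $q_t^{ta}$ the noised target law, the error of any score function $\mathbf s$ is
$$\mathcal E_\delta(\mathbf s)=\int_\delta^\infty\|\mathbf s(\cdot,t)-\nabla\log q_t^{ta}\|^2_{L^2(q_t^{ta})}\,\mathrm dt .$$
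This is the excess score matching loss of Yang et al. (2024), with an infinite horizon and without division by its length.

For two laws evolving under the forward process, de Bruijn's identity states
$$\tfrac{\mathrm d}{\mathrm dt}\mathrm{KL}(p_t\|p_t')=-\tfrac12\mathbb E_{p_t}|\nabla\log(p_t/p_t')|^2. \tag{1}$$
For a skew-symmetric $\Omega\in\mathbb R^{d\times d}$, define
$$\ell_\Omega(\lambda)=\mathbb E\big[\Phi_\delta(e^{\lambda\Omega}Z_\delta)-\Phi_\delta(Z_\delta)\big]=\mathrm{KL}(q_\delta\,\|\,q_\delta\circ e^{\lambda\Omega}).$$
Rotations commute with the forward process, and the divergence vanishes as $t\to\infty$. Hence (1) gives
$$\mathcal E_\delta(\mathbf s_V)=2\ell_\Omega(\lambda)\quad\text{for }V=A_{ta}e^{-\lambda\Omega}. \tag{2}$$
So $\ell_\Omega$ describes the objective along a geodesic that starts at the target.

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The standard Gaussian density is $\gamma$. The letters $c,C$ denote absolute constants that may change between lines.

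## 4 Gradient Descent Succeeds When the Shift Is Below the Early Stopping Time

Our main structural result bounds the curvature of the objective.

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Assume Assumption 3.2. Let $\Omega$ be skew-symmetric, let $\epsilon\in(0,1)$, and suppose that*
$$C_0\kappa P\|\Omega\|_{op}\log(2\kappa d/\epsilon)\le\tau\le1/(\beta\kappa).$$
*Then for all $\lambda\in[0,1]$,*
$$\ell_\Omega''(\lambda)\ \ge\ \frac{\ell_\Omega''(0)}{4\kappa}-\beta\tau\|\Omega\|_F^2\,e^{-\delta/\tau}-\epsilon .$$

Here $\ell_\Omega''(0)\ge0$, because $\lambda=0$ is a minimizer. The negative term decays exponentially in $\delta/\tau$.

We use the following algorithm. For an orthogonal matrix $U$, let $\mathrm{clip}(U)$ have the same eigenvectors, with each eigenangle $\alpha\in[-\pi,\pi]$ replaced by $\mathrm{sgn}(\alpha)\min\{|\alpha|,4\theta,\pi-|\alpha|\}$.

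1. Let $\Pi$ project onto the span of the first $d$ target samples, and let $V_0$ be the polar factor of $\Pi A_s$. Set $U_1=I_d$, $n=n_{ta}-d$ and $\eta=\theta/(\kappa\sqrt{dn})$.
2. For $k=1,\dots,n$, take a new target sample $X_k$ and a standard Gaussian $\xi_k$. Compute
$$Y_k=m_\delta U_kV_0^\top X_k+\sigma_\delta\xi_k,\qquad U_{k+1}=\mathrm{clip}(e^{-\eta G_k}U_k),$$
where $G_k$ is the skew-symmetric part of $\nabla\Phi_\delta(Y_k)Y_k^\top$.
3. Output $\widehat V=V_0U_k^\top$ for a uniformly random $k\le n$.

By (2), $2G_k$ is an unbiased Riemannian gradient of the few-shot objective. Each step evaluates the pre-trained score once.

**Theorem 4.2.** *Assume Assumptions 3.1 and 3.2 and $n_{ta}\ge2d$. Let $\tau=10C_0\kappa P\theta\log(2\kappa dn_{ta})$, and suppose that $\tau\le1/(\beta\kappa)$. Then*
$$\mathbb E\,\mathcal E_\delta(\mathbf s_{\widehat V})\le C\beta\tau\theta^2d\,e^{-\delta/\tau}+\frac{C\kappa\theta d^{3/2}}{\sqrt{n_{ta}}}+\frac1{n_{ta}} .$$

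The forward process itself supplies smoothness. We can therefore cover latent distributions such as the uniform law on a convex body.

**Corollary 4.3.** *Assume Assumption 3.1 and $n_{ta}\ge2d$. Let $q$ be any centered log-concave density with $\mathrm{Cov}(q)\preceq I$. If $\theta\le c\delta^3/\log^4(dn_{ta}/\delta)$, the algorithm, run with $\kappa=C\delta^{-1}\log d$, satisfies*
$$\mathbb E\,\mathcal E_\delta(\mathbf s_{\widehat V})\le\frac{C\theta d^{3/2}\log d}{\delta\sqrt{n_{ta}}}+\frac C{n_{ta}}.$$

*Remark 4.4 (Pre-training error).* Suppose that the target samples come from a latent density $q'$ with $W_2(q,q')\le\epsilon_s$ and $\mathbb E_{q'}|Z|^4\le CP^2d^2$. The density $q'$ need not be log-concave. Suppose also that scores are evaluated with error at most $\epsilon'\le1$. Then Theorem 4.2, with the error still measured against the target built from $q$, holds with the additional term $C\theta\sqrt{Pd}\,(\beta\epsilon_s+\epsilon')$.

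### 4.1 Discussion on the Convergence Guarantee

**The dependence on dimension.** The ambient dimension $D$ does not appear in the bound. For bounded $\beta$ and $P$, the first term is $O(1/n_{ta})$ once $\theta\le c\delta/\log^2(dn_{ta})$. Thus the admissible distance depends only logarithmically on $d$, although the initial error can be of order $\theta^2d$.

**The role of symmetry.** Suppose that $\ell_\Omega''(0)\ge4\beta\kappa\tau\|\Omega\|_F^2$ for every skew-symmetric $\Omega$. Then the first term of Theorem 4.1 absorbs the second, and the first term of Theorem 4.2 disappears for every $\delta$. For small $\theta$, an error floor can therefore arise only from rotations with small Fisher information.

**Proof sketch.** We split the rotation field $\Omega x$ into a gradient $\nabla u$, a field $w$ that preserves $q_\delta$, and a very small remainder. Log-concavity gives positive curvature in the direction $\nabla u$.

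The difficulty is that $w$ can have length $\theta\sqrt d$. We show that $w$ is the weighted divergence of a skew-symmetric matrix field of operator norm $\widetilde O(\theta)$. Integration by parts then replaces each factor $\sqrt d$ by one derivative. With $g=\langle\nabla\Phi_\delta,\Omega x\rangle$, this yields
$$\ell_\Omega''\gtrsim\mathbb Eg^2-\widetilde O(\theta)\,\mathbb E|\nabla g|^2.$$
Finally, noising for time $\delta$ gives $\mathbb E|\nabla g|^2\le\widetilde O(1/\delta)\,\mathbb Eg^2$ up to a small error. The full proofs are in Appendices A and B.

## 5 No Efficient Algorithm Does Better Above the Threshold

In *learning parity with noise* (LPN) of dimension $b$, one receives independent pairs $(y,l)$ with $y$ uniform in $\mathbb F_2^b$. Either $l$ is an independent uniform bit, or $l=v\cdot y+e$ for a fixed random secret $v$ and noise $e\sim\mathrm{Bernoulli}(1/4)$. Solving LPN means distinguishing these cases with advantage $1/2$. The algorithm of Blum et al. (2003) takes time $2^{O(b/\log b)}$. The standard *subexponential LPN assumption* is that, for some $c>0$ and all large $b$, circuits of size $2^{b^c}$ cannot solve LPN.

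In this section, the learner knows a formula for the latent density and may output any score function. Its running time includes the time to evaluate that function. It reads samples to polynomially many bits.

**Theorem 5.1.** *Let $b\ge1$ and $Cb/d\le\theta\le1/2$. There is an explicit centered density on $\mathbb R^d$ with $\frac12I\preceq\nabla^2\Phi_0\preceq\frac32I$ that has the following property. Let $D=d$, $A_s=I$ and*
$$\delta\le\frac{\theta}{Cb^4\log d}.$$
*Suppose that a learner runs in time $\mathsf T$ and, for every orthogonal $A_{ta}$ with $\|A_{ta}-I\|_{op}\le\theta$, achieves*
$$\mathcal E_\delta(\widehat{\mathbf s})\le\frac{\theta^3d}{Cb^9\log^2d}$$
*with probability at least $2/3$. Then LPN of dimension $b$ can be solved in time $\mathrm{poly}(\mathsf T,d)$.*

*Moreover, the latent score at any time can be computed to accuracy $\epsilon$ in randomized time $\mathrm{poly}(d/\epsilon)$.*

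**Corollary 5.2.** *Fix constants $\beta,P\ge2$, and consider the worst case under Assumptions 3.1 and 3.2.*

1. *If $\theta\le\delta/\log^3d$, then for large $d$ any fixed inverse-polynomial error is achievable in polynomial time.*
2. *Under the subexponential LPN assumption, if $\theta\ge\max\{\delta,1/d\}\,\mathrm{polylog}(d)$, the best error achievable in polynomial time is $\theta^3d$ up to polylogarithmic factors.*

### 5.1 Discussion on the Lower Bound

**Why the threshold is $\delta$.** The noise at time $\delta$ has standard deviation about $\sqrt\delta$, which might suggest a threshold at $\sqrt\delta$. However, a Hermite component of degree $p$ survives until time about $1/p$, and a rotation by $\pi/p$ can reverse its sign. Our construction stores a bit in the sum of $p$ planar angles, which behaves in the same way.

**The obstruction is computational.** Exhaustive search identifies the hard targets from polynomially many samples (Appendix C.3). The lower bound holds for any polynomial number of samples and any choice of trainable parameters.

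**Theorem 4.1 is tight unconditionally.** With $b=1$, the same construction gives $\|\Omega\|_{op}\le2\theta$ and $\min_{[0,1]}\ell_\Omega''\le-c\theta^3d/\log^2d$ whenever $\delta\le c\theta/\log d$ (Appendix C.3).

## 6 Conclusion

For log-concave latent distributions with bounded regularity constants, the complexity of few-shot fine-tuning is governed by $\theta/\delta$. Below the threshold, SGD minimizes the objective. Above it, polynomial-time fine-tuning improves the worst-case error by a factor of about $\theta$, and under the LPN assumption no more is possible.

**Future work and limitation.** Our bounds match only up to polylogarithmic factors. For non-smooth latent distributions, a gap remains between $\delta^3$ and $\delta$. We do not claim that the $n_{ta}^{-1/2}$ term is optimal. Multimodal latent distributions and nonlinear decoders are not covered.

## References

Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

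Blum, A., Kalai, A., and Wasserman, H. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 2003.

Bruna, J., Regev, O., Song, M. J., and Tang, Y. Continuous LWE. *STOC*, 2021.

Chen, M., Huang, K., Zhao, T., and Wang, M. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. *ICML*, 2023.

Chewi, S., Kalavasis, A., Mehrotra, A., and Montasser, O. DDPM score matching and distribution learning. Preprint, 2025.

Fannjiang, A. and Papanicolaou, G. Diffusion in turbulence. *Probability Theory and Related Fields*, 1996.

Helffer, B. and Sjöstrand, J. On the correlation for Kac-like models in the convex case. *Journal of Statistical Physics*, 1994.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R., and Sellie, L. On the learnability of discrete distributions. *STOC*, 1994.

Klartag, B. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

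Klartag, B. and Putterman, E. Spectral monotonicity under Gaussian convolution. arXiv:2107.09496, 2021.

Kubal, S., Campbell, C., and Robeva, E. Log-concave density estimation with independent components. arXiv:2401.01500, 2024.

Otto, F. and Villani, C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 2000.

Rötteler, M. Quantum algorithms for highly non-linear Boolean functions. *SODA*, 2010.

Song, M. J. Cryptographic hardness of score estimation. *NeurIPS*, 2024.

Yang, H. and Madrid Padilla, O. H. Two-stage score estimation for group-specific diffusion models. arXiv:2610.20979, 2026.

Yang, R., Jiang, B., Chen, C., Jin, R., Wang, B., and Li, S. Few-shot diffusion models escape the curse of dimensionality. *NeurIPS*, 2024.

Yang, R., Li, Y., Jiang, B., Chen, C., and Li, S. Evaluating the role of great pre-trained diffusion models in few-shot phase: Warm-up and acceleration. *UAI*, 2026a.

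Yang, R., Li, Y., Jiang, B., Chen, C., and Li, S. Multi-subspace multi-modal modeling for diffusion models: Estimation, convergence and mixture of experts. arXiv:2601.01475, 2026b.

Yu, Y. and Yu, L. On the limits of latent reuse in diffusion models. arXiv:2605.13448, 2026.

Zhang, H. and Sra, S. First-order methods for geodesically convex optimization. *COLT*, 2016.

# Appendix

## A The Proof of the Landscape Theorem

Write $\Phi=\Phi_\delta$, $H=\nabla^2\Phi$ and $\omega=\|\Omega\|_{op}$. The hypothesis implies $\omega\le1$. In this appendix, $\mathbb E$ is expectation under $q_\delta$. We write $\|F\|_p$ for the $L^p(q_\delta)$ norm of the Euclidean or Frobenius length of $F$, and $\|F\|=\|F\|_2$.

We use the properties of $q_\delta$ in Lemma D.1 throughout. The functions below are smooth with polynomially bounded derivatives, and $q_\delta$ has exponential tails. This justifies each integration by parts.

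Let $\partial_k^*=-\partial_k+\partial_k\Phi$ be the adjoint of $\partial_k$. These adjoints commute with one another, and $\partial_i\partial_k^*=\partial_k^*\partial_i+H_{ik}$. For a vector field $Y$, put $(\nabla Y)_{ik}=\partial_kY_i$ and $\nabla^*Y=\sum_k\partial_k^*Y_k$. On matrix fields, $\nabla^*$ acts row by row. Let $L=\Delta-\nabla\Phi\cdot\nabla=-\nabla^*\nabla$ and $S_r=e^{rL}$. The commutation rule gives
$$\|\nabla^*Y\|^2=\mathbb E\big[\mathrm{tr}((\nabla Y)^2)+Y^\top HY\big]\le\|\nabla Y\|^2+\mathbb E[Y^\top HY], \tag{3}$$
$$(-L+H)Y=\nabla\nabla^*Y+\nabla^*\big(\nabla Y-(\nabla Y)^\top\big). \tag{4}$$
For gradient fields, (3) is an equality.

Put $\partial_\Omega=\langle\Omega x,\nabla\rangle$ and $g=\partial_\Omega\Phi=\nabla^*(\Omega x)$. Then
$$\mathbb Eg=0,\qquad\mathbb E[\partial_\Omega F]=\mathbb E[gF]. \tag{5}$$

Set $T=C_1P\log(2\kappa d/\epsilon)$ and $\vartheta=2T\omega$. We call a quantity *negligible* if its absolute value is at most $(2\kappa d)^Ce^{-T/(8P)}$, with $C$ independent of $C_1$. We write $\mathfrak n$ for any such quantity. We choose $C_1$ large enough that $T\ge P$ and the final negligible term is at most $\epsilon$. By Lemma D.1, the $L^6$ norms of $x$, $g$ and $\nabla g$ are at most $(2\kappa d)^C$.

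### A.1 The Decomposition of the Rotation Field

**Lemma A.1.** *There are a function $u$, a skew-symmetric matrix field $B$ and a vector field $\zeta$ such that*
$$\Omega x=\nabla u+w+\zeta,\qquad w=\nabla^*B,\qquad-Lu=g-S_Tg.$$
*The norms $\|\zeta\|_4$, $\|S_Tg\|_4$ and $\|\nabla S_Tg\|_4$ are negligible. At every point, and for every vector $y$,*
$$|B^\top y|\le\vartheta|y|,\qquad\sum_k|(\partial_kB)^\top y|^2\le16\beta\vartheta^2|y|^2. \tag{6}$$

*Proof.* **Construction.** Let $\mathrm dX_r=-\nabla\Phi(X_r)\mathrm dr+\sqrt2\,\mathrm dW_r$ with $X_0=x$, and let $\mathbf E$ be expectation over $W$. The Jacobian $J_r$ of $x\mapsto X_r$ solves $\dot J_r=-H(X_r)J_r$. Since $H\succeq0$, we have $\|J_r\|_{op}\le1$. Higher derivatives of this flow are bounded for $r\le T$ by Grönwall's inequality, so the fields defined below have the regularity stated above.

Define $\mathbf S_rY=\mathbf E[J_r^\top Y(X_r)]$, and set
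$$\zeta_r=\mathbf S_r(\Omega x),\qquad M_r=\mathbf E[J_r^\top\Omega J_r].$$
The Markov property gives the backward equations
$$\partial_r\mathbf S_rY=(L-H)\mathbf S_rY,\qquad\partial_rM_r=LM_r-HM_r-M_rH.$$
Second derivatives of the flow are symmetric, so $\nabla\zeta_r-(\nabla\zeta_r)^\top=2M_r$. By (4),
$$-\partial_r\zeta_r=\nabla\nabla^*\zeta_r+2\nabla^*M_r. \tag{7}$$
Skew-symmetry gives $\nabla^*\nabla^*M_r=0$. Applying $\nabla^*$ to (7) shows that $\nabla^*\zeta_r$ solves the heat equation for $L$, so it equals $S_rg$. Integrating (7) gives the decomposition with
$$u=\int_0^TS_rg\,\mathrm dr,\qquad B=2\int_0^TM_r\,\mathrm dr,\qquad\zeta=\zeta_T.$$

**The remainder.** Let $\mathcal D(Y)$ denote the right side of (3). For a unit vector $y$,
$$\mathbb E\langle y,Y\rangle=\mathbb E[\langle y,x\rangle\nabla^*Y]\le\sqrt{P\,\mathcal D(Y)}.$$
Together with the Poincaré inequality, this gives $\|Y\|^2\le2P\,\mathcal D(Y)$. Since $\partial_r\|\mathbf S_rY\|^2=-2\mathcal D(\mathbf S_rY)$, we obtain $\|\mathbf S_TY\|\le e^{-T/(2P)}\|Y\|$.

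Also $|\mathbf S_TY|\le S_T|Y|$, so $\|\mathbf S_TY\|_6\le\|Y\|_6$. The interpolation inequality $\|F\|_4\le\|F\|_2^{1/4}\|F\|_6^{3/4}$ now gives
$$\|\mathbf S_TY\|_4\le e^{-T/(8P)}\|Y\|_6.$$
Apply this to $Y=\Omega x$ and to $Y=\nabla g$, noting that $\nabla S_Tg=\mathbf S_T\nabla g$. The same interpolation applies to $S_Tg$, since $\|S_Tg\|\le e^{-T/P}\|g\|$.

**The pointwise bounds.** The first bound in (6) follows from $\|M_r\|_{op}\le\omega$. Integrating the equation for $M_r$ gives
$$LB=HB+BH+2(M_T-\Omega).$$
Hence $\|LB\|_{op}\le2\beta\vartheta+4\omega\le4\beta\vartheta$.

Fix a unit vector $y$, put $F=B^\top y$, and write $F=S_hF-\int_0^hS_rLF\,\mathrm dr$. Lemma D.3 gives, at every point,
$$\|\nabla F\|_F\le\vartheta/\sqrt{2h}+4\beta\vartheta\sqrt{2h}.$$
Taking $2h=1/(4\beta)$ proves the second bound. ∎

**Lemma A.2.** *For smooth $F,G$ with polynomially bounded derivatives,*
$$|\mathbb E[F\langle w,\nabla G\rangle]|\le\vartheta\|\nabla F\|\,\|\nabla G\|, \tag{8}$$
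$$\|\langle w,\nabla G\rangle\|\le\vartheta\big(\|\nabla^2G\|+5\sqrt\beta\,\|\nabla G\|\big). \tag{9}$$

*Proof.* Let $Y=B^\top\nabla G$. Since $B$ is skew-symmetric and $\nabla^2G$ is symmetric, $\nabla^*Y=\langle w,\nabla G\rangle$. Integration by parts and (6) give (8). By (3), $\|\nabla^*Y\|\le\|\nabla Y\|+\sqrt\beta\|Y\|$. The product rule and (6) then give (9). ∎

### A.2 The Gradient Part

Put $\tilde g=g-S_Tg$. The spectral theorem for $L$ gives $\|\tilde g\|\le\|g\|$ and $\|\nabla\tilde g\|\le\|\nabla g\|$. By (3),
$$\|\nabla^2u\|^2+\mathbb E[\nabla u^\top H\nabla u]=\|\tilde g\|^2\le\|g\|^2. \tag{10}$$
Also $\|\nabla u\|^2=\mathrm{Cov}(u,\tilde g)$, so $\|\nabla u\|\le\sqrt P\|g\|$.

**Lemma A.3.** *We have*
$$\|\nabla^2u\|^2\ge\frac{\|g\|^2}{2\kappa}-\mathfrak n,\qquad\|\nabla^2u\,(\Omega x-w)\|\le\vartheta\big(2\|\nabla g\|+7\sqrt\beta\|g\|\big)+\mathfrak n.$$

*Proof.* Both $\Omega x$ and $w$ have mean zero, so $\mathbb E\nabla u=-\mathbb E\zeta$ is negligible. The Poincaré inequality gives $\|\nabla u\|^2\le P\|\nabla^2u\|^2+\mathfrak n$. Hence (10) gives
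$$\|g\|^2\le(1+\kappa)\|\nabla^2u\|^2+\mathfrak n,$$
which proves the first claim.

For the second claim, we treat $w$ and $\Omega x$ separately. By (4), $-L\nabla u=\nabla\tilde g-H\nabla u$. By (10) and $H^2\preceq\beta H$, we have $\|H\nabla u\|\le\sqrt\beta\|g\|$. Applying (3) to each field $\nabla\partial_iu$ gives
$$\|\nabla^3u\|\le\|L\nabla u\|\le\|\nabla g\|+\sqrt\beta\|g\|.$$
Now apply (9) to each $G=\partial_iu$, and sum using Minkowski's inequality:
$$\|\nabla^2u\,w\|\le\vartheta\big(\|\nabla g\|+6\sqrt\beta\|g\|\big). \tag{11}$$

Next let $\varphi=\partial_\Omega u$. Rotations preserve the Laplacian and inner products of gradients, so $\partial_\Omega Lu=L\varphi-\langle\nabla g,\nabla u\rangle$. Therefore
$$-L\varphi=\partial_\Omega\tilde g-\langle\nabla u,\nabla g\rangle=\langle w,\nabla g\rangle+\langle\zeta,\nabla g\rangle-\langle\Omega x,\nabla S_Tg\rangle.$$
The last two terms have negligible $L^2$ norm by Hölder's inequality. Multiply by $\varphi-\mathbb E\varphi$ and take expectations. Then (8) and the Poincaré inequality give
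$$\|\nabla\varphi\|\le\vartheta\|\nabla g\|+\mathfrak n.$$
Finally, $\nabla\varphi=\nabla^2u\,\Omega x+\Omega^\top\nabla u$, and $\|\Omega^\top\nabla u\|\le\omega\sqrt P\|g\|\le\vartheta\sqrt\beta\|g\|$. Thus
$$\|\nabla^2u\,\Omega x\|\le\vartheta\big(\|\nabla g\|+\sqrt\beta\|g\|\big)+\mathfrak n.$$
Adding (11) completes the proof. ∎

### A.3 The Proof of Theorem 4.1

Let $f=f_\lambda=\Phi\circ e^{\lambda\Omega}-\Phi$. Then
$$H+\nabla^2f\succeq0,\qquad\|\nabla^2f\|_{op}\le\beta,\qquad\|\nabla f\|_4\le(2\kappa d)^C.$$

**Step 1: the size of $\nabla f$.** We have $\partial_\lambda f=g+\partial_\Omega f$. Using the skew-symmetry of $\Omega$, then (5), and then the Poincaré inequality,
$$\begin{aligned}\tfrac12\partial_\lambda\|\nabla f\|^2&=\mathbb E\langle\nabla f,\nabla g\rangle+\tfrac12\mathbb E\,\partial_\Omega|\nabla f|^2\\&=\mathbb E\langle\nabla f,\nabla g\rangle+\tfrac12\mathrm{Cov}(g,|\nabla f|^2)\\&\le\|\nabla f\|\big(\|\nabla g\|+\beta\sqrt P\|g\|\big).\end{aligned}$$
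Since $f_0=0$, for $\lambda\in[0,1]$ we obtain
$$\|\nabla f\|\le\|\nabla g\|+\sqrt{\beta\kappa}\,\|g\|. \tag{12}$$

**Step 2: the second derivative.** By (5),
$$\ell_\Omega''(\lambda)=\mathbb E[\partial_\Omega^2(\Phi+f)]=\|g\|^2+\mathbb E[g\langle\Omega x,\nabla f\rangle].$$
In particular, $\ell_\Omega''(0)=\|g\|^2$.

Insert the decomposition of Lemma A.1. The terms $\mathbb E[g\langle\zeta,\nabla f\rangle]$ and $\mathbb E[S_Tg\,\langle\nabla u,\nabla f\rangle]$ are negligible by Hölder's inequality with exponents $2,4,4$. Hence
$$\ell_\Omega''(\lambda)=\|g\|^2+\mathbb E[g\langle w,\nabla f\rangle]+\mathbb E[\tilde g\langle\nabla u,\nabla f\rangle]+\mathfrak n.$$
Since $\tilde g=\nabla^*\nabla u$,
$$\mathbb E[\tilde g\langle\nabla u,\nabla f\rangle]=\mathbb E[\nabla u^\top\nabla^2f\,\nabla u]+\mathbb E\langle\nabla^2u\,\nabla u,\nabla f\rangle.$$
By (10) and $H+\nabla^2f\succeq0$,
$$\|g\|^2+\mathbb E[\nabla u^\top\nabla^2f\,\nabla u]\ge\|\nabla^2u\|^2.$$
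In $\mathbb E\langle\nabla^2u\,\nabla u,\nabla f\rangle$, substitute $\nabla u=\Omega x-w-\zeta$. The contribution of $\zeta$ is at most $\|\nabla^2u\|\,\|\zeta\|_4\|\nabla f\|_4$, which is negligible. Now (8), Lemma A.3 and (12) give
$$\begin{aligned}\ell_\Omega''(\lambda)&\ge\frac{\|g\|^2}{2\kappa}-\vartheta\big(3\|\nabla g\|+7\sqrt\beta\|g\|\big)\|\nabla f\|-\epsilon\\&\ge\frac{\|g\|^2}{2\kappa}-14\vartheta\big(\|\nabla g\|^2+\beta\kappa\|g\|^2\big)-\epsilon.\end{aligned} \tag{13}$$

**Step 3: the effect of early stopping.** Let $g_0=\partial_\Omega\Phi_0$. Then $\nabla g_0=\nabla^2\Phi_0\,\Omega x+\Omega^\top\nabla\Phi_0$. By Lemma D.1,
$$\mathbb E_q|\nabla g_0|^2\le(\beta\sqrt P+\sqrt\beta)^2\|\Omega\|_F^2\le4\beta\kappa\|\Omega\|_F^2.$$
Write $Z_\delta=m_\delta(Z+\sqrt h\,\xi)$ with $h=e^\delta-1\ge\delta$. We have $g_0q=-\partial_\Omega q$, and $\partial_\Omega$ commutes with Gaussian convolution and with scaling. Hence $g(x)=(Q_hg_0)(x/m_\delta)$, where $Q_h$ is defined in Lemma D.2. That lemma and $m_\delta^{-2}\le3$ give
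$$\|\nabla g\|^2\le\frac3\tau\|g\|^2+12\beta\kappa\|\Omega\|_F^2e^{-\delta/\tau}.$$
Insert this into (13), and use $\beta\kappa\le1/\tau$:
$$\ell_\Omega''(\lambda)\ge\Big(\frac1{2\kappa}-\frac{56\vartheta}\tau\Big)\|g\|^2-168\vartheta\beta\kappa\|\Omega\|_F^2e^{-\delta/\tau}-\epsilon.$$
With $C_0=448C_1$, we have $\tau\ge224\kappa\vartheta$. The theorem follows. ∎

## B The Proof of the Convergence Guarantee

**Initialization.** The first $d$ samples span the column space of $A_{ta}$ almost surely. Hence $V_0=A_{ta}Q$, where $Q$ is the polar factor of $A_{ta}^\top A_s$. The matrix $A_{ta}^\top A_s$ is within $\theta$ of $I$, and its singular values lie in $[1-\theta,1]$. Thus $\|Q-I\|_{op}\le2\theta$, and the eigenangles of $Q$ are at most $\pi\theta$ in absolute value. In particular, $\mathrm{clip}(Q)=Q$.

The condition on $\tau$ makes $\theta$ smaller than a small absolute constant. Every iterate satisfies $\|U_k-Q\|_{op}\le6\theta$. We can therefore write $U_kQ^\top=e^{\Omega_k}$, with $\Omega_k$ skew-symmetric and $\|\Omega_k\|_{op}\le10\theta$.

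Given the past, $Y_k$ has the law of $e^{\Omega_k}Z_\delta$. So, conditionally on the past,
$$\mathbb E\langle G_k,\Omega_k\rangle=\mathbb E\langle\nabla\Phi_\delta(Y_k),\Omega_kY_k\rangle=\ell_{\Omega_k}'(1),\qquad\mathbb E\|G_k\|_F^2\le C\kappa^2d^2. \tag{14}$$
The second bound uses Lemma D.1.

**One step.** Let $\mathrm{dist}$ be the geodesic distance on $SO(d)$ induced by the Frobenius norm. It is bi-invariant, and $\mathrm{dist}(U_k,Q)=\|\Omega_k\|_F$. We need two Lipschitz properties.

First, $\mathrm{clip}$ applies a 1-Lipschitz map $\phi$ of the unit circle to the eigenvalues. This map commutes with complex conjugation, so the result is real. For orthonormal eigenpairs $(\mu_i,e_i)$ of $U$ and $(\mu_j',e_j')$ of $U'$,
$$\|\phi(U)-\phi(U')\|_F^2=\sum_{i,j}|\phi(\mu_i)-\phi(\mu_j')|^2|\langle e_i,e_j'\rangle|^2\le\|U-U'\|_F^2.$$
So $\mathrm{clip}$ does not increase the length of curves, and hence does not increase $\mathrm{dist}$.

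Second, the exponential map is 1-Lipschitz on skew-symmetric matrices. Indeed, its derivative at $\Omega$ in direction $E$ is $\int_0^1e^{r\Omega}Ee^{(1-r)\Omega}\mathrm dr$.

These facts give
$$\|\Omega_{k+1}\|_F\le\mathrm{dist}(e^{-\eta G_k}U_k,Q)=\mathrm{dist}(e^{\Omega_k},e^{\eta G_k})\le\|\Omega_k-\eta G_k\|_F.$$
Square this inequality, use (14), and sum over $k$:
$$\frac1n\sum_{k=1}^n\mathbb E\,\ell_{\Omega_k}'(1)\le\frac{\pi^2\theta^2d}{2\eta n}+C\eta\kappa^2d^2\le\frac{C\kappa\theta d^{3/2}}{\sqrt n}. \tag{15}$$

**Proof of Theorem 4.2.** Since $\ell_\Omega(0)=0$,
$$\ell_\Omega(1)=\ell_\Omega'(1)-\int_0^1\lambda\,\ell_\Omega''(\lambda)\,\mathrm d\lambda.$$
Apply Theorem 4.1 to each $\Omega_k$ with $\epsilon=1/n_{ta}$, using $\|\Omega_k\|_F^2\le100\theta^2d$. Then (2), (15) and $n\ge n_{ta}/2$ give the result. ∎

**Proof of Corollary 4.3.** The law of the iterates and the error depend on $q$ only through $q_\delta$. We may therefore use the latent density $q_{\delta/2}$ and the stopping time $\delta/2$. By Lemma D.1, Assumption 3.2 then holds with $\beta=3/\delta$ and $P=C\log d$. The condition on $\theta$ gives both $\tau\le1/(\beta\kappa)$ and $\delta/(2\tau)\ge\log(dn_{ta})$. Apply Theorem 4.2. ∎

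**Proof of Remark 4.4.** Only (14) changes. For $g(y)=\langle\nabla\Phi_\delta(y),\Omega_ky\rangle$,
$$|g(y)-g(y')|\le10\theta\,|y-y'|\,\big(\beta|y'|+|\nabla\Phi_\delta(y)|\big).$$
Couple $q$ and $q'$ optimally, with the same added noise. By Cauchy–Schwarz, the first identity in (14) acquires a bias of at most $C\beta\theta\sqrt{Pd}\,\epsilon_s$. Score errors add at most $10\theta\epsilon'\,\mathbb E|Y_k|\le C\theta\sqrt{Pd}\,\epsilon'$. The second bound in (14) is unchanged up to a constant. ∎

## C The Proof of the Lower Bound

Let $p=\lceil\pi/\theta\rceil$, $N=2b+1$ and $K=\lfloor d/(2Np)\rfloor$. The hypothesis gives $K\ge1$, and hence $K\ge d/(4Np)$. We divide the coordinates into $K$ *blocks*. Each block consists of $N$ *registers*, and each register is a copy of $\mathbb C^p=\mathbb R^{2p}$. Unused coordinates are independent standard Gaussians.

### C.1 The Latent Distribution

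**Lemma C.1.** *There is an explicit $C^2$ function $\psi:\mathbb C^p\to[-1,1]$ such that*
$$\psi(e^{i\pi/p}z)=-\psi(z),\qquad\Pr_\gamma(|\psi|\ne1)\le\frac1{2N},\qquad|\nabla\psi|^2+\|\nabla^2\psi\|_{op}\le CN^3p\log(Np).$$

*Proof.* Let $\varepsilon^{-2}=C_2Np\log(Np)$, and define
$$\chi(z)=\frac z{\sqrt{|z|^2+\varepsilon^2}},\qquad h(z)=\mathrm{Re}\prod_{j=1}^p\chi(z_j),\qquad\psi=\mathrm{sat}(6Nh).$$
Here $\mathrm{sat}:\mathbb R\to[-1,1]$ is a fixed odd $C^2$ piecewise polynomial that equals $1$ on $[1,\infty)$. The first property is immediate.

Put $t_j=1-|\chi(z_j)|^2=\varepsilon^2/(|z_j|^2+\varepsilon^2)$ and $S=\sum_jt_j$. Under $\gamma$, the variable $|z_j|^2$ has density at most $1/2$. Thus $\mathbb Et_j\le C\varepsilon^2\log(1/\varepsilon)$, and $\mathbb ES\le1/(8N)$ for large $C_2$.

The product in $h$ has squared modulus at least $1-S$. Its argument $\Theta$ is uniform. Therefore
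$$\Pr\Big(|h|<\frac1{6N}\Big)\le\Pr\Big(S>\frac12\Big)+\Pr\Big(|\cos\Theta|<\frac{\sqrt2}{6N}\Big)\le\frac1{4N}+\frac{\sqrt2}{6N}\le\frac1{2N}.$$

The first and second derivatives of $\chi$ at $z_j$ have norms at most $\sqrt{t_j}/\varepsilon$ and $C/\varepsilon^2$. A product of all but at most two of the factors $|\chi(z_j)|$ is at most $e^{1-S/2}$. The product rule and Cauchy–Schwarz give
$$|\nabla h|\le\frac{e^{1-S/2}\sqrt S}\varepsilon\le\frac C\varepsilon,\qquad\|\nabla^2h\|_{op}\le\frac{e^{1-S/2}S+C}{\varepsilon^2}\le\frac C{\varepsilon^2}.$$
The chain rule completes the proof. ∎

On $[-1,1]^N$, define the multilinear polynomial
$$F(\alpha)=\alpha_N\prod_{i=1}^b\frac{1+\alpha_i+\alpha_{b+i}-\alpha_i\alpha_{b+i}}2.$$
If $\alpha\in\{\pm1\}^N$ encodes the bits $(x,y,c)\in\mathbb F_2^b\times\mathbb F_2^b\times\mathbb F_2$, then $F(\alpha)=(-1)^{x\cdot y+c}$. By multilinearity, $F$ and its partial derivatives are bounded by $1$ on the cube.

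On a block, put $\Psi=F(\psi(z^1),\dots,\psi(z^N))$. Lemma C.1 gives $\mathbb E_\gamma\Psi=0$ and $\mathbb E_\gamma\Psi^2\ge1/2$. It also gives
$$|\nabla\Psi|^2\le\Lambda,\qquad\|\nabla^2\Psi\|_{op}\le\Lambda,\qquad\text{where }\Lambda=CN^4p\log(Np).$$

Let $a=1/(8\Lambda)$. Under the latent distribution $q$, the blocks are independent with density $\gamma\cdot(1+a\Psi)$. Since
$$\|\nabla^2\log(1+a\Psi)\|_{op}\le2a\Lambda+4a^2\Lambda\le\tfrac12,$$
the required Hessian bounds hold. Negating any two complex coordinates of a register preserves $q$, so $q$ is centered.

The ratio $q_t/\gamma$ is a product of block factors $1+a\,\mathbb E\Psi(m_tx+\sigma_t\xi)$, each in $[\frac12,\frac32]$. These factors and their gradients can be estimated by Monte Carlo, which proves the last claim of Theorem 5.1. The same formula gives
$$|\nabla\log(q_t/\gamma)|\le m_tG,\qquad\text{where }G^2=4Ka^2\Lambda. \tag{16}$$

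For $|y|\le1$, we have $(1+y)\log(1+y)\ge y+y^2/3$. Hence $\mathrm{KL}(q\|\gamma)\ge Ka^2/6$. Put $\delta_0=1/(24\Lambda)$. By (1) and (16),
$$\mathrm{KL}(q_{\delta_0}\|\gamma)\ge\frac{Ka^2}6-\frac{\delta_0G^2}2=\frac{Ka^2}{12}=:\Delta. \tag{17}$$
Substituting the parameters gives
$$\delta_0\ge\frac\theta{Cb^4\log d},\qquad\Delta\ge\frac{\theta^3d}{Cb^9\log^2d}.$$
It therefore suffices to solve LPN using a learner that achieves $\mathcal E_{\delta_0}(\widehat{\mathbf s})\le\Delta$.

### C.2 The Reduction

For $v\in\mathbb F_2^b$, let $R_v$ multiply register $i$ of every block by $e^{i\pi/p}$ whenever $v_i=1$. Then $\|R_v-I\|_{op}\le\theta$. Each block of $R_vZ$ has density $\gamma\cdot(1+a\Psi_v)$. Here $\Psi_v$ is defined like $\Psi$, from the multilinear extension $F_v$ of $(-1)^{(x+v)\cdot y+c}$.

**Producing target samples.** We convert one LPN pair $(y,l)$ into one block.

1. Flip $l$ with probability $\frac12-a$.
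2. Draw $x\in\mathbb F_2^b$ uniformly and set $c=l+x\cdot y$. Let $\alpha\in\{\pm1\}^N$ encode $(x,y,c)$.
3. For each register $j$, draw $z\sim\gamma$. Keep it with probability $(1+\alpha_j\psi(z))/2$, and otherwise replace it by $e^{i\pi/p}z$.

Given $\alpha$, the registers are independent with densities $\gamma\cdot(1+\alpha_j\psi)$.

If the labels are uniform, then $\alpha$ is uniform and the block is standard Gaussian. If the secret is $v$, then $F_v(\alpha)=(-1)^{e'}$, where the total label noise $e'$ is independent of $(x,y)$ and has $\mathbb E(-1)^{e'}=a$. Thus $\alpha$ has probability $2^{-N}(1+aF_v(\alpha))$. By multilinearity,
$$2^{-N}\sum_\alpha(1+aF_v(\alpha))\prod_j\big(1+\alpha_j\psi(z^j)\big)=1+a\Psi_v.$$
So $K$ independent pairs produce a sample from $\gamma$ in the first case, and a sample of $R_vZ$ in the second. All these operations can be performed to polynomially many bits in polynomial time.

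**Testing the learned score.** Let $\nu$ be the law of the produced samples, and put $h_t=\nabla\log(\nu_t/\gamma)$. Run the learner with a time limit of $\mathsf T$, treating any failed evaluation as zero. Let $\widehat h_t(x)$ be the projection of $\widehat{\mathbf s}(x,t)+x$ onto the ball of radius $m_tG$. By (16), this projection does not increase the distance to $h_t(x)$. Consider
$$J=\int_{\delta_0}^\infty\mathbb E_{\nu_t}\big[2\langle\widehat h_t,h_t\rangle-|\widehat h_t|^2\big]\mathrm dt=2\,\mathrm{KL}(\nu_{\delta_0}\|\gamma)-\int_{\delta_0}^\infty\mathbb E_{\nu_t}|\widehat h_t-h_t|^2\mathrm dt.$$
For uniform labels, $J\le0$. For LPN labels, (17) gives $J\ge\Delta$ whenever the learner succeeds.

To estimate $J$, draw a fresh $X\sim\nu$, a standard Gaussian $\xi$, and a time $t\ge\delta_0$ with density $\frac12e^{-(t-\delta_0)/2}$. Put $X_t=m_tX+\sigma_t\xi$. Tweedie's formula gives $h_t(X_t)=\mathbb E[X_t-\xi/\sigma_t\mid X_t,t]$. Hence
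$$2e^{(t-\delta_0)/2}\Big(2\big\langle\widehat h_t(X_t),X_t-\xi/\sigma_t\big\rangle-|\widehat h_t(X_t)|^2\Big)$$
is unbiased for $J$. Since $|\widehat h_t|\le Ge^{-t/2}$ and $1/\delta_0\le\mathrm{poly}(d)$, its second moment is $\mathrm{poly}(d)$.

Also $1/\Delta\le\mathrm{poly}(d)$. So polynomially many repetitions estimate $J$ within $\Delta/3$ with probability $0.99$. Accepting when the estimate exceeds $\Delta/2$ solves LPN. This proves Theorem 5.1. ∎

### C.3 The Remaining Claims

**Proof of Corollary 5.2.** Part 1 follows from Theorem 4.2 with $n_{ta}$ a sufficiently large polynomial in $d$. In that case $\delta/\tau$ is at least of order $\log^2d$.

For the upper bound in part 2, take $n_{ta}=\lceil2d/\theta^4\rceil$. If $\tau\le1/(\beta\kappa)$, Theorem 4.2 gives error $\widetilde O(\theta^3d)$. Otherwise $\theta\ge1/\mathrm{polylog}(d)$, and we output $V_0$. Smoothness and integration by parts give
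$$\ell_\Omega(1)\le\mathrm{tr}(e^\Omega-I)+\tfrac\beta2\,\mathbb E|(e^\Omega-I)Z_\delta|^2\le\tfrac\kappa2\|\Omega\|_F^2.$$
So $V_0$ has error $O(\theta^2d)=\widetilde O(\theta^3d)$.

For the lower bound, let $c$ be the constant in the LPN assumption, and apply Theorem 5.1 with $b=\lceil(\log d)^{2/c}\rceil$. Its latent distribution has $\beta\le3/2$, and $P\le2$ by the Brascamp–Lieb inequality. A polynomial-time learner would solve LPN in time $2^{O(b^{c/2})}$, a contradiction. ∎

**Exhaustive search succeeds.** Under $\gamma$, with probability at least $1/2$ all registers of a block have $|\psi|=1$. On this event their signs are uniform. Thus $\mathbb E_\gamma(\Psi_v-\Psi_{v'})^2\ge1$ for $v'\ne v$. Under the target $R_vZ$, the mean of $\Psi_v-\Psi_{v'}$ is therefore
$$\tfrac a2\,\mathbb E_\gamma(\Psi_v-\Psi_{v'})^2\ge\tfrac a2.$$
By Hoeffding's inequality and a union bound, $O(b/a^2)$ samples identify $v$.

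**Negative curvature.** Take $b=1$ and $\delta\le\delta_0$. Let $e^{\lambda\Omega}$ multiply the last register of each block by $e^{2\pi i\lambda/p}$. Then $\ell_\Omega(0)=\ell_\Omega(1)=0$, while $\lambda=\frac12$ replaces $a$ by $-a$.

In each block, $\gamma$ is the average of the laws with parameters $a$ and $-a$, both before and after noising. Convexity of KL and (17) give
$$\ell_\Omega(\tfrac12)\ge2\,\mathrm{KL}(q_\delta\|\gamma)\ge2\Delta.$$
Hence $\min_{[0,1]}\ell_\Omega''\le-16\Delta$.

## D Auxiliary Lemmas

**Lemma D.1.** *Assume Assumption 3.2. For every $t\ge0$, the law $q_t$ is centered, has Poincaré constant at most $P$, and satisfies $0\preceq\nabla^2\Phi_t\preceq\beta I$. Moreover,*
$$\mathbb E[Z_tZ_t^\top]\preceq PI,\qquad\mathbb E_{q_t}[\nabla\Phi_t\nabla\Phi_t^\top]\preceq\beta I,$$
$$(\mathbb E|Z_t|^{12})^{1/12}\le C\sqrt{Pd},\qquad|\nabla\Phi_t(x)|\le\beta(|x|+\sqrt{Pd}).$$
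*For $t>0$, all derivatives of $\Phi_t$ of order at least two are bounded. If $q$ is only assumed centered and log-concave, these claims hold for $t>0$ with $\beta=\sigma_t^{-2}$.*

*Proof.* Convolution preserves log-concavity. The Poincaré constant is subadditive under independent sums, so it is at most $m_t^2P+\sigma_t^2\le P$. Differentiating the Gaussian convolution gives
$$\nabla^2\Phi_t(x)=\sigma_t^{-2}I-m_t^2\sigma_t^{-4}\,\mathrm{Cov}(Z\mid Z_t=x)\preceq\sigma_t^{-2}I.$$
The Cramér–Rao inequality bounds the conditional covariance below by $(\beta+m_t^2/\sigma_t^2)^{-1}I$. Hence $\nabla^2\Phi_t\preceq\beta(m_t^2+\beta\sigma_t^2)^{-1}I\preceq\beta I$.

Higher derivatives of $\Phi_t$ are multiples of conditional cumulants. They are bounded in $x$ because the conditional law is $(m_t^2/\sigma_t^2)$-strongly log-concave.

The four displayed bounds follow, in order, from the Poincaré inequality, the identity $\mathbb E[\nabla\Phi_t\nabla\Phi_t^\top]=\mathbb E\nabla^2\Phi_t$, Borell's moment comparison for log-concave laws, and $\mathbb E\nabla\Phi_t=0$ together with the Lipschitz bound. ∎

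**Lemma D.2 (from Klartag & Putterman, 2021).** *Let $\rho$ be a log-concave density. Let $\gamma_h$ be the density of $\mathcal N(0,hI)$, and put $\rho_h=\rho*\gamma_h$ and $Q_h\varphi=((\varphi\rho)*\gamma_h)/\rho_h$. For $\varphi\in H^1(\rho)$ and $h,\tau>0$,*
$$\mathbb E_{\rho_h}|\nabla Q_h\varphi|^2\le\tau^{-1}\,\mathbb E_{\rho_h}(Q_h\varphi)^2+e^{-h/\tau}\,\mathbb E_\rho|\nabla\varphi|^2.$$

*Proof.* Assume $\varphi\ne0$, and let
$$R(h)=\frac{\mathbb E_{\rho_h}|\nabla Q_h\varphi|^2}{\mathbb E_{\rho_h}(Q_h\varphi)^2}.$$
Klartag and Putterman prove that $R$ is non-increasing on $[0,\infty)$ and that $\partial_h\log\mathbb E_{\rho_h}(Q_h\varphi)^2=-R(h)$ (their Theorem 2.4, Equation (13) and Lemma 2.5).

If $R(h)\le1/\tau$, the first term suffices. Otherwise $R>1/\tau$ on all of $[0,h]$. The left side is then at most $R(0)\,e^{-h/\tau}\,\mathbb E_\rho\varphi^2$, which is the second term. ∎

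**Lemma D.3 (Bakry et al., 2014, Theorem 4.7.2).** *Let $\Phi$ be smooth and convex, and let $S_r$ be the semigroup generated by $\Delta-\nabla\Phi\cdot\nabla$. For bounded $F$, we have $2r|\nabla S_rF|^2\le S_r(F^2)$.*

Summing over coordinates shows that a bounded vector field $F$ satisfies $\|\nabla S_rF\|_F\le\sup|F|/\sqrt{2r}$ at every point.
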